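# Sharp limits on the accuracy of scalar-index matching for Gaussian paired data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many matching procedures compress each unit into one number and pair units whose numbers are close. The PAMA algorithm of Zhang, Shi and Huang (2024) learns a linear index of this kind from expert pairs, and its authors suggest kernelized indices as an extension. We determine how much any such extension can gain in a Gaussian model.

The task set consists of $n$ independent pairs. The two members of a pair share a latent profile, and their largest canonical correlation $\rho\in(0,1)$ has multiplicity $d$. Put $\theta=\rho/(1+\rho)$. For fixed $\rho$, a linear index recovers a bounded expected number of pairs. With any measurable index chosen independently of the task set, greedy matching recovers $O((n^2/\log n)^\theta)$ pairs on average, and matching by least total squared difference recovers $O((n/\log n)^\theta)$. Both orders are attained when $d\ge\log^2 n$. When the other canonical correlations vanish, we also find, for every $d$, the noise level that is necessary and sufficient for the accuracy to tend to one.

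A real number can encode all the covariates, so the limits for nonlinear indices do not come from a loss of information. The main tool is a bound, uniform over all indices, on the sizes of the regions cut out by the greedy matching.

**Keywords:** Matching accuracy; Scalar index; Greedy matching; Optimal matching; Noise stability.

## 1. Introduction

Observational studies often compare treated units with controls chosen to resemble them. When there are many covariates, resemblance is usually judged through a one-dimensional summary, and the choice of summary decides which comparisons are made.

Zhang, Shi and Huang (2024) learn the summary from pairs formed by experts. Their Priority-Aware one-to-one Matching Algorithm (PAMA) estimates a vector $\beta$ and matches a new task set greedily on the score $(\beta^Tx-\beta^Ty)^2$. They prove a relative consistency theorem for $\hat\beta$, and they evaluate the method by the fraction of true pairs it recovers. Their discussion notes that this accuracy has not been formally analyzed, and suggests that it approaches one under mild conditions as training pairs accumulate. It also proposes enlarging the feature space or using kernels.

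Lifting or kernelizing the covariates leads to a score $(f(x)-f(y))^2$ for some real function $f$. To see how far this can go, we maximize the accuracy over all measurable $f$ in a Gaussian paired model. The resulting upper bounds hold whatever features, penalty or amount of training data is used, provided the task set is not used in training.

There are three findings.

1. At a fixed correlation, linear indices recover $O(1)$ of the $n$ pairs. The unpenalized population PAMA criterion still selects a linear index when all square-integrable functions are available (Proposition 4.1).
2. Given at least $\log^2n$ equally informative covariates, the best nonlinear index recovers polynomially many pairs, though still a vanishing fraction. We find the order up to constants. The exponent for greedy matching is exactly twice that for optimal matching (Theorem 4.2).
3. Suppose $d$ covariates have noise level $\sigma$ and the rest are uninformative. Then greedy accuracy can tend to one exactly when $\sigma=o\big(n^{-1/d}/\sqrt{\min(d,\log n)}\big)$. For optimal matching the condition is $\sigma=o(1/n)$, the same as for a linear index (Theorem 4.4).

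Section 2 gives two examples and Section 3 reviews earlier work. Section 4 states the model and the results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Motivating Examples

Suppose that two comparable counties share a standard Gaussian profile with $p\ge\log^2n$ coordinates, and that each county's covariates equal this profile plus independent standard Gaussian noise. Then $\rho=1/2$. The squared Euclidean distance is distributed as $2\chi^2_p$ for a true pair and as $4\chi_p^2$ for a false one. By a union bound, every true pair is closer than every false pair with probability tending to one. The problem is therefore easy if all covariates are retained. Table 1 shows what remains after compression to one number.

| Procedure | Expected number of true pairs recovered |
|---|---|
| Uniformly random matching | $1$ |
| Any linear index, any matching rule | fewer than $7$ |
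| Best index, optimal matching | $\asymp n^{1/3}(\log n)^{-1/3}$ |
| Best index, greedy matching | $\asymp n^{2/3}(\log n)^{-1/3}$ |
| Euclidean distance, greedy matching | $(1-o(1))\,n$ |

*Table 1. Recovery among $n$ pairs when $\rho=1/2$ and $p=d\ge\log^2n$.*

For a second example, suppose that there are only two informative covariates, each with a small noise level $\sigma$. A linear index has accuracy tending to one only if $\sigma=o(n^{-1})$. A suitable nonlinear index with greedy matching needs only $\sigma=o(n^{-1/2})$. Under optimal matching, no index improves on $o(n^{-1})$.

The two rules differ because a good nonlinear index keeps some pairs very close and sends the others far apart. A separated pair shifts the ranks of all units lying between its members. Optimal matching pairs equal ranks, so it is disrupted by these shifts. Greedy matching takes the close pairs first and is unaffected by them.

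## 3. Review of Related Results

Re-pairing a broken bivariate sample goes back to DeGroot, Feder and Goel (1971). That sorting recovers only a bounded number of pairs at a fixed correlation is classical; see Goel and Ramalingam (1989). Our bound for linear indices is a finite-sample statement of this kind, and its cycle computation resembles that of Bai and Hsing (2005).

For procedures that see the full Gaussian vectors, recovery thresholds were obtained by Kunisky and Niles-Weed (2022) and by Dai, Cullina and Kiyavash (2023). In fixed dimension $d$, noise $o(n^{-1/d})$ permits recovery of almost all pairs. These works do not restrict the procedure to a scalar index.

The closest results concern partitions. Consider a partition of high-dimensional Gaussian space into $q$ cells of equal mass. The largest probability that a $\rho$-correlated pair falls in one cell has order
$$q^{-(1-\rho)/(1+\rho)}(\log q)^{-\rho/(1+\rho)}.$$
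This follows from Borell (1985) and de Klerk, Pasechnik and Warners (2004); see Khot et al. (2007). The same exponent governs locality-sensitive hashing (Andoni and Razenshteyn, 2016). In matching language, these results describe exact matching within strata, as in Iacus, King and Porro (2012).

Our constructions use two devices from that literature. One is random half-spaces (Karger, Motwani and Sudan, 1998). The other is correlated sampling (Kleinberg and Tardos, 2002; Kindler et al., 2008). We also use the log-convexity argument of O'Donnell, Wu and Zhou (2014) and the rotation argument of Kindler and O'Donnell (2012).

Bounds for partitions do not by themselves bound a matching algorithm. An index may be injective, and greedy matching may pair units far apart in rank. Its output also changes under monotone transformations of the index. Holroyd et al. (2009) used the difference of the two counting functions to control greedy edge lengths for independent Poisson samples on the line. We use the level sets of that function, for dependent samples with arbitrary spacing. To our knowledge, the resulting Lemma A.3 and the matching limits in Theorems 4.2 and 4.4 are new.

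## 4. The Accuracy of Matching on a Scalar Index

Following Condition 4.1 of Zhang, Shi and Huang (2024), we suppose that each unit has a true counterpart. The *task set* contains $n\ge2$ independent true pairs $(X_i,Y_i)$, where $X_i\in\mathbb R^p$ is a control and $Y_i\in\mathbb R^p$ is treated. The pairing is hidden.

**Assumption 1.** The coordinate pairs $(X_{ij},Y_{ij})$, $1\le j\le p$, are independent standard bivariate normal vectors with correlations $\rho_j\ge0$. For some $\rho\in(0,1)$ and $d\ge1$, we have $\rho_j=\rho$ for $j\le d$ and $\rho_j<\rho$ for $j>d$.

We call the first $d$ covariates *principal*. Up to an invertible linear map, Assumption 1 covers every model
$$X=M+E,\qquad Y=M+E',$$
in which $M,E,E'$ are independent centered Gaussian vectors, $M$ is not identically zero, and $E,E'$ have the same nonsingular covariance. This follows by simultaneous diagonalization.

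An *index* is a measurable function $f:\mathbb R^p\to\mathbb R$, with score $S_f(x,y)=(f(x)-f(y))^2$. We consider two rules.

- *Greedy matching* repeatedly selects and removes the control–treated pair of smallest score. This is PAMA's rule for the task set.
- *Optimal matching* minimizes the total score. It sorts both arms by $f$ and pairs equal ranks.

Ties are broken at random. We add $\varepsilon$ times an independent uniform variable on $[0,1]$ to each index value and let $\varepsilon\downarrow0$.

Let $N_{\rm gr}(f)$ and $N_{\rm opt}(f)$ be the expected numbers of true pairs recovered. The matching accuracy is this number divided by $n$. PAMA's threshold only stops the greedy rule early, so it cannot increase $N_{\rm gr}$. By conditioning, all our upper bounds apply to indices learned from independent training data.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\rho$.

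### 4.1 Linear Indices and the PAMA Criterion

Without its penalty, the population version of PAMA's reward-to-loss ratio is
$$g(f)=\frac{\mathbb E\,S_f(X_1,Y_2)}{\mathbb E\,S_f(X_1,Y_1)}.$$

**Proposition 4.1.** *Suppose Assumption 1 holds.*

*(a) Any one-to-one matching rule that sees only the values of a linear index recovers, in expectation, at most*
$$\frac1{1-\rho}\prod_{j\ge1}\frac1{1-\rho^j}$$
*true pairs.*

*(b) Among nonconstant square-integrable indices, the maximizers of $g$ are exactly the affine functions of the principal covariates.*

Part (b) is the maximal correlation property of the normal law (Lancaster, 1957). Together, the two parts show that consistent estimation of $\beta$ does not give accurate matching of a large task set.

### 4.2 Allowing Nonlinear Indices

**Theorem 4.2.** *Under Assumption 1, let $\theta=\rho/(1+\rho)$. For all $n\ge2$ and $p\ge d\ge1$,*
$$c\,e^{-C\log^2n/d}\Big(\frac{n^2}{\log n}\Big)^{\theta}\le\sup_fN_{\rm gr}(f)\le C\Big(\frac{n^2}{\log n}\Big)^{\theta},\tag{4.1}$$
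$$c\,e^{-C\log^2n/d}\Big(\frac{n}{\log n}\Big)^{\theta}\le\sup_fN_{\rm opt}(f)\le C\Big(\frac{n}{\log n}\Big)^{\theta}.\tag{4.2}$$

The two sides agree up to constants when $d\ge\log^2n$, and up to a factor $n^{o(1)}$ when $d/\log n\to\infty$. Since $\theta<1/2$, the accuracy of every index tends to zero at fixed $\rho$, uniformly in the number of covariates.

The lower bounds use indices with finitely many values. So when $d\ge\log^2n$, greedy matching on any index is at most a constant factor better than exact matching within well-chosen strata.

### 4.3 Attaining the Greedy Limit from Expert Pairs

The index in (4.1) can be learned without knowing the model parameters.

**Corollary 4.3.** *Suppose that Assumption 1 holds after an unknown invertible linear map, with $d\ge\log^2n$ and $n\ge C$. From $\ell\ge Cp\log^4n$ true pairs, independent of each other and of the task set, one can construct a randomized index $\hat f$ with*
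$$\mathbb E\,N_{\rm gr}(\hat f)\ge c\,(n^2/\log n)^\theta.$$

The construction solves a generalized eigenproblem, as PAMA does. It keeps $\lceil\log^2n\rceil$ eigenvectors and labels strata formed from random half-spaces in those coordinates.

### 4.4 When the Accuracy Tends to One

Now let $p$, $d$ and $\rho$ vary with $n$. Define the noise level $\sigma\in(0,\pi/2)$ by $\rho=\cos\sigma$, so that $\sigma\asymp\sqrt{1-\rho}$.

**Theorem 4.4.** *Suppose Assumption 1 holds with $\rho_j=0$ for $j>d$, and let $n\to\infty$.*

*(a) $\sup_fN_{\rm gr}(f)/n\to1$ if and only if $\sigma\,n^{1/d}\sqrt{\min(d,\log n)}\to0$.*

*(b) $\sup_fN_{\rm opt}(f)/n\to1$ if and only if $n\sigma\to0$.*

*(c) Under either rule, the best accuracy of a linear index tends to one if and only if $n\sigma\to0$.*

All four statements are proved in the Appendix.

## 5. Discussion

In the Gaussian paired model, nonlinear features can improve PAMA by a polynomial factor, and Theorem 4.2 gives the largest possible factor when $d\ge\log^2n$. The full gain requires greedy matching, and the exact maximizer of the unpenalized criterion does not achieve it. Accurate matching at a fixed correlation requires a score that is not a difference of scalar indices.

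The results have three limitations. First, the true pairs are latent counterparts. Our bounds do not concern an expert whose pairs are, by definition, the output of a scalar rule applied to the task set. Second, we do not cover indices fitted to the task set itself, or the time-warping extension of PAMA. Third, for fixed $\rho$ and $d=o(\log^2n)$, the two sides of (4.1) and (4.2) differ, and we have not determined the exact order there.

## Appendix A. Technical Proofs

Write $(X,Y)$ for a generic true pair and $\mu$ for standard Gaussian measure. Let $\varphi$ and $\bar\Phi$ be the normal density and upper tail. For $A\subset[0,1]$, let $|A|$ be its Lebesgue measure.

**Gaussian facts.** For a complex square-integrable $h$, the Hermite expansion gives
$$\mathbb E\,h(X)\overline{h(Y)}=\sum_\alpha|\hat h(\alpha)|^2\prod_j\rho_j^{\alpha_j}.\tag{A.1}$$
This form is positive semidefinite and nondecreasing in each $\rho_j$, and
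$$|\mathbb Eh|^2\le\mathbb E\,h(X)\overline{h(Y)}\le|\mathbb Eh|^2+\rho\operatorname{Var}h.\tag{A.2}$$
By Cauchy–Schwarz, a function of $X$ and a function of $Y$ have correlation at most $\rho$.

Let $\Lambda(\delta)=\mathbb P(Z>\tau,Z'>\tau)$, where $\bar\Phi(\tau)=\delta$ and $(Z,Z')$ is standard bivariate normal with correlation $\rho$. When all $\rho_j$ equal $\rho$, the theorems of Borell (1985) and Nelson (1973) give, respectively, the two inequalities
$$\mathbb P(X\in A,Y\in A)\le\Lambda(\mu(A))\le\mu(A)^{2/(1+\rho)}\tag{A.3}$$
for every measurable $A$. By (A.1), they remain true under Assumption 1.

For $\tau\ge1$, substitute $(\tau+a/\tau,\tau+a'/\tau)$ in the bivariate density. This gives $\Lambda(\delta)\asymp\tau^{-2}e^{-\tau^2/(1+\rho)}$, while $\delta\asymp\tau^{-1}e^{-\tau^2/2}$. Hence
$$\Lambda(\delta)\asymp\delta^{2-2\theta}\{\log(e/\delta)\}^{-\theta},\qquad0<\delta\le1.\tag{A.4}$$
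In particular, whenever $\delta$ and $s\delta$ lie in $(0,1]$,
$$\Lambda(s\delta)\le Cs^{2-2\theta}(1+\log_+s)\Lambda(\delta).\tag{A.5}$$

We also use the function
$$J(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-x(1-\cos t)}\,dt.$$
It is strictly decreasing, with $J(0)=1$ and $J(x)\le Cx^{-1/2}$.

**Removing ties.** The tie-breaking variable is a function of one extra covariate with correlation zero. Almost surely, both matchings are constant for small $\varepsilon$. It therefore suffices to prove upper bounds when $f(X)$ has a continuous distribution function $Q$.

In that case ties among values or distances have probability zero, because the law of the sample has a density with respect to the product of its marginals. Put $U_i=Q(f(X_i))$ and $V_i=Q(f(Y_i))$. These variables are uniform on $[0,1]$ and are ordered as the index values are. Greedy matching is still run on the original values.

### A.1 Lemmas and Propositions

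**Proof of Proposition 4.1.** (a) A constant index gives expected count one. Otherwise, the standardized index values of a pair are bivariate normal with some correlation $\varrho\in[0,\rho]$. Their density relative to independence is the Mehler kernel
$$\kappa(z,z')=\langle\phi(z),\phi(z')\rangle,\qquad\phi(z)=(\varrho^{j/2}h_j(z))_{j\ge0},$$
where the $h_j$ are the orthonormal Hermite polynomials. For $z,z'\in\mathbb R^n$, set
$$\kappa_{ij}(z,z')=\frac1{(n-1)!}\sum_{\pi:\pi(i)=j}\ \prod_l\kappa(z_l,z'_{\pi(l)}).$$

Present the treated units in uniformly random order. A rule $\hat\pi$ then has expected count $n^{-1}\mathbb E_0\sum_i\kappa_{i\hat\pi(i)}(Z,Z')$, where all $2n$ values are independent under $\mathbb E_0$.

We have $\kappa_{ij}(z,z')=\langle\psi_i(z),\psi_j(z')\rangle$, with $\psi_i(z)=\phi(z_i)\otimes\operatorname{Sym}\bigotimes_{l\ne i}\phi(z_l)$. Hence $2\kappa_{ij}(z,z')\le\kappa_{ii}(z,z)+\kappa_{jj}(z',z')$. Since $\hat\pi$ is one-to-one, the expected count is at most
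$$\mathbb E_0\kappa_{nn}(Z,Z)=\frac1{1-\varrho}\cdot\frac1{(n-1)!}\sum_{\pi\in\mathfrak S_{n-1}}\ \prod_{\text{cycles }\gamma\text{ of }\pi}\ \sum_{j\ge0}\varrho^{j\,{\rm length}(\gamma)}.$$
By the cycle index formula, the average over $\pi$ is the complete homogeneous symmetric function of degree $n-1$ in $1,\varrho,\varrho^2,\dots$. This is at most $\prod_{j\ge1}(1-\varrho^j)^{-1}$.

(b) We have $g(f)=\{1-\operatorname{Corr}(f(X),f(Y))\}^{-1}$. For $\alpha\ne0$, the multiplier in (A.1) is at most $\rho$. It equals $\rho$ exactly for the degree-one terms in the principal covariates. ∎

Now run greedy matching on the first $n-1$ true pairs only. We use the following terms.

- An *arc* is the open interval between a $U_i$ and the $V_j$ matched to it.
- A *gap* is a component of $(0,1)$ after the $2(n-1)$ points are removed.
- A *face* is the union of all gaps that lie in one given set of arcs and in no other arc.

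The *height* is
$$H(u)=\sum_{i<n}\big(\mathbb 1\{U_i\le u\}-\mathbb 1\{V_i\le u\}\big).$$
Regrouping this sum by matched pairs writes it as a signed count of the arcs containing $u$. So $H$ is constant on each face.

**Lemma A.1.** *The arcs of a greedy matching are pairwise nested or disjoint. If the greedy matching of all $n$ pairs recovers pair $n$, then its other arcs are those defined above, and $U_n,V_n$ lie in one face. Consequently,*
$$N_{\rm gr}(f)\le n\,\mathbb E\sum_{\text{faces }F}\Lambda(|F|).$$

*Proof.* When a pair is selected, no unmatched unit lies between its members. Such a unit would belong to the opposite arm from one of them and would give a smaller score. If two arcs crossed, the one selected first would violate this.

Deleting a selected pair at the outset changes none of the other selections. If pair $n$ is recovered, its arc crosses none of the others, so each of them contains both of $U_n,V_n$ or neither.

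Finally, pair $n$ is independent of the faces. Apply (A.3) to the preimage of each face, and use exchangeability of the pairs. ∎

**Lemma A.2.** *Let $I\subset[0,1]$ be an interval with $|I|\le1/2$, and put $L_h(I)=|\{u\in I:H(u)=h\}|$. For each integer $r\ge2$,*
$$\mathbb E\sum_{h\in\mathbb Z}L_h(I)^r\le C_{r,\rho}\,|I|^{(r+1)/2}\,n^{-(r-1)/2}.$$

*Proof.* Fix $u_1<\dots<u_r$ in $I$. Put $q_j=u_{j+1}-u_j$ for $1\le j<r$, and $q_0=1-\sum_{j\ge1}q_j\ge1/2$.

For $t\in[-\pi,\pi]^{r-1}$, let $e_t(u)$ equal $e^{it_j}$ on $(u_j,u_{j+1}]$ and $1$ elsewhere. With $t_0=0$,
$$1-|\mathbb Ee_t(U)|^2=\sum_{j,l\ge0}q_jq_l\{1-\cos(t_j-t_l)\}\ge\sum_{j\ge1}q_j(1-\cos t_j).$$
By (A.2),
$$0\le\mathbb E\,e_t(U)\overline{e_t(V)}\le\exp\Big\{-(1-\rho)\sum_{j\ge1}q_j(1-\cos t_j)\Big\}.$$
The $(n-1)$th power of the middle term is the characteristic function of the increments $H(u_{j+1})-H(u_j)$. Fourier inversion gives
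$$\mathbb P\{H(u_1)=\dots=H(u_r)\}\le\prod_{j=1}^{r-1}J\big((n-1)(1-\rho)q_j\big)\le\prod_{j=1}^{r-1}C(nq_j)^{-1/2}.$$
The expectation in the lemma is $r!$ times the integral of this probability over ordered tuples in $I$. Integrating over $u_1\in I$ and each $q_j\in(0,|I|)$ gives the bound. ∎

A level set of $H$ typically has measure of order $n^{-1/2}$. The next lemma shows that most of $[0,1]$ is covered by faces of the much smaller order $n^{-1}$.

**Lemma A.3.** *For each integer $r\ge2$ and each $s\ge1$,*
$$\mathbb E\sum_F|F|\,\mathbb 1\{|F|\ge2s/n\}\le C_{r,\rho}\,s^{-(r-1)/(r+1)}.$$

*Proof.* Call the sum $M$, and put $\delta=s/n$ and $B=ns^{-2r/(r+1)}$. We must show that $\mathbb EM\le C\delta B$. Constants in this proof may depend on $r$.

If $[0,1]$ is divided into $b\ge2$ equal intervals $I$, Lemma A.2 gives
$$\mathbb E\sum_I\sum_h\{L_h(I)/\delta\}^r\le Cb\,(B/b)^{(r+1)/2}.\tag{A.6}$$

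*Case $B\le1$.* Take $b=2$. A face counted in $M$ has at least half its measure in one of the two intervals, and $H$ is constant on it. Therefore
$$M\le2\sum_{I,h}L_h(I)\mathbb 1\{L_h(I)\ge\delta\}\le2\delta\sum_{I,h}\{L_h(I)/\delta\}^r.$$
By (A.6), $\mathbb EM\le C\delta B^{(r+1)/2}\le C\delta B$.

*Case $B>1$.* We first record a property of distinct faces $F$ and $F'$:

$(*)$ If a point of $F'$ lies between points $a<a'$ of $F$, then $F'$ lies in an arc that is contained in $(a,a')$ and is disjoint from $F$.

Indeed, some arc contains one of the two faces and misses the other. It cannot contain $F$, since it would then meet $F'$. So it contains $F'$ and misses $F$, and in particular misses $a$ and $a'$.

Cut each face with $|F|\ge2\delta$, from left to right, into $\lfloor|F|/\delta\rfloor\ge2$ open *pieces* of equal measure. Each piece has measure in $[\delta,2\delta)$. Consider the convex hulls of the pieces.

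Hulls from the same face are disjoint. If hulls from different faces meet, one of them contains a point of the other piece. By $(*)$, it then contains the whole of that other face, and it strictly contains the other hull. The hulls therefore form a forest under inclusion, and all pieces of one face have the same ancestors.

Each face was cut into at least two pieces, so every node with a child has at least two children. Let $D$ be the number of leaves. There are then at most $2D$ pieces, and $M\le4\delta D$.

Take $b=\lceil B\rceil\le2B$. The leaves are disjoint intervals, so fewer than $b$ of them contain a division point. Each other leaf lies in a single interval $I$, and its piece occupies measure at least $\delta$ in a single level set of $H$. Hence
$$D\le b+\sum_{I,h}\lfloor L_h(I)/\delta\rfloor\le b+\sum_{I,h}\{L_h(I)/\delta\}^r.$$
By (A.6), $\mathbb ED\le CB$, as required. ∎

For optimal matching, fix $u,v\in(0,1)$ and let
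$$\zeta=\mathbb 1\{U\le u\}-\mathbb 1\{V\le v\}.$$
Let $K(u,v)$ be the probability that $n-1$ independent copies of $\zeta$ sum to zero. A pair is recovered exactly when its members have equal ranks, so
$$N_{\rm opt}(f)=n\,\mathbb EK(U,V).\tag{A.7}$$

**Lemma A.4.** *(a) Let $q=\mathbb P(\zeta\ne\zeta')$ for an independent copy $\zeta'$. A sum of $m$ independent copies of $\zeta$ has no atom larger than $J(mq/4)$.*

*(b) We have $\operatorname{Var}\zeta\ge(1-\rho^2)u(1-u)$. For $n\ge3$,*
$$K(u,v)\le C\{nu(1-u)\}^{-1/2}e^{-cn(u-v)^2}.$$

*Proof.* (a) For some $l\in\{1,2\}$ we have $\mathbb P(|\zeta-\zeta'|=l)\ge q/2$. Then $|\mathbb Ee^{it\zeta}|^2\le1-\frac q2(1-\cos lt)$, and Fourier inversion gives the bound.

(b) The two indicators have correlation at most $\rho$, which gives the variance bound. Also $2\operatorname{Var}\zeta\le4q$.

Split the $n-1$ summands into two groups of nearly equal size. If the total is zero, one group deviates from its mean by at least $(n-1)|u-v|/2$. By Hoeffding's inequality, this has probability at most $2e^{-cn(u-v)^2}$ for each group. Condition on that group and apply (a) to the other. ∎

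**Lemma A.5.** *For all sufficiently small $\delta$, depending on $\rho$, there are random disjoint sets $A_1,\dots,A_m$, defined by the principal covariates, such that $\mu(A_j)\le\delta$, $m\delta\le1/4$, and*
$$\mathbb E\sum_j\mathbb P(X\in A_j,Y\in A_j)\ge\frac{\Lambda(\delta)}{128\,\delta}\,e^{-32\log^2(1/\delta)/d}.$$
*The law of the sets depends only on $d$ and $\delta$.*

*Proof.* Work in $\mathbb R^d$. Let $\bar\Phi(\tau)=\delta$ with $\tau\ge1$, and put
$$\gamma=8\delta e^{8\tau^4/d},\qquad m=\lceil1/(4\gamma)\rceil.$$
Then $m\delta\le\delta+1/32\le1/4$. Draw $w_1,\dots,w_m$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Set $B_j=\{x:w_j^Tx>\tau\}$ and $A_j=B_j\setminus\bigcup_{l\ne j}B_l$.

Let $\mathcal E$ be the event that $w_1^TX$ and $w_1^TY$ both lie in $(\tau,2\tau]$. Since $\Lambda(\delta)\ge\delta^2$ and $\bar\Phi(2\tau)=\delta^{4-o(1)}$, we have $\mathbb P(\mathcal E)\ge\Lambda(\delta)/2$ for small $\delta$.

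Put $\eta=w_1^Tw_2$. Given $w_1$, $w_2$ and these two projections, $w_2^TX$ is normal with mean $\eta\,w_1^TX$ and variance $1-\eta^2$. We claim that on $\mathcal E$ it exceeds $\tau$ with conditional probability at most $4\delta e^{4\tau^2|\eta|}$. Recall that $\delta\ge\varphi(\tau)/(2\tau)$.

- If $|\eta|\le1/4$, the probability is at most $\bar\Phi(\tau(1-2|\eta|))\le2\tau^{-1}\varphi(\tau)e^{2\tau^2|\eta|}$, which suffices.
- If $|\eta|>1/4$, the claimed bound is at least $4\delta e^{\tau^2}\ge1$.

The variable $\eta$ is an average of $d$ independent signs and is independent of $(w_1,X,Y)$. So $\mathbb Ee^{4\tau^2|\eta|}\le2e^{8\tau^4/d}$, and $\mathbb P(X\in B_2\mid\mathcal E)\le\gamma$. The same holds for $Y$.

Since $2(m-1)\gamma\le1/2$, both $X$ and $Y$ lie in $A_1$ with probability at least $\Lambda(\delta)/4$. Multiply by $m\ge1/(4\gamma)$ and use $\tau^2\le2\log(1/\delta)$. ∎

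The last two lemmas serve Theorem 4.4. In them, $\rho_j=0$ for $j>d$ and constants are absolute.

Take a random countable partition of $\mathbb R^p$, independent of $(X,Y)$. Let $\chi(\varrho)$ be the probability that $X$ and $Y$ share a cell when the principal covariates have correlation $\varrho$. Put $\operatorname{sep}(\sigma)=1-\chi(\cos\sigma)$. Note that $\chi(0)=\mathbb E\sum_A\mu(A)^2$.

**Lemma A.6.** *For every index with a continuous distribution and every integer $k\ge1$, there is a random partition with $\chi(0)\le2k/n$ and $\chi(\rho)\ge N_{\rm gr}(f)/n-1/k$.*

*Proof.* List the gaps of each face from left to right. Choose a residue modulo $k$ uniformly, and cut each list after the positions with that residue. The resulting cells are unions of at most $k$ gaps. Pull them back to $\mathbb R^p$.

The gaps refine the $n$ spacings of $U_1,\dots,U_{n-1}$, whose squared lengths have expected sum $2/(n+1)$. By Cauchy–Schwarz, $\chi(0)\le2k/n$.

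In the greedy matching of all $n$ pairs, let $c_i$ be the number of maximal arcs strictly inside the arc of pair $i$ if that pair is recovered. Otherwise let $c_i=0$. Each arc has at most one parent, so $\sum_ic_i\le n$ and $\mathbb Ec_n\le1$.

If pair $n$ is recovered, then by Lemma A.1 its members lie in gaps of one face, $c_n$ positions apart. The cuts separate them with conditional probability at most $c_n/k$. ∎

**Lemma A.7.** *(a) For every random partition and all $\sigma,\sigma'\in(0,\pi/2]$,*
$$\operatorname{sep}(\sigma)\ge\tfrac12\min(1,\sigma/\sigma')\operatorname{sep}(\sigma').$$

*(b) Put $\sigma_*(\delta)=\delta^{1/d}/\sqrt{\min\{d,\log(1/\delta)\}}$. If $\chi(0)\le\delta\le1/e$, then*
$$\operatorname{sep}(\sigma)\ge c\min\{1,\sigma/\sigma_*(\delta)\}.$$

*Proof.* By (A.1), $\chi(\varrho)=\sum_ja_j\varrho^j$ with $a_j\ge0$ and $\sum_ja_j\le1$. Hence $\operatorname{sep}$ is nondecreasing, and Hölder's inequality gives
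$$\chi(\varrho^{1/t})\le\chi(\varrho)^{1/t},\qquad t\ge1.\tag{A.8}$$

(a) Let $l=\lceil\sigma'/\sigma\rceil$, and let $Z,Z'$ be independent standard normal vectors in $\mathbb R^d$. Consider the points
$$\cos(j\sigma'/l)Z+\sin(j\sigma'/l)Z',\qquad0\le j\le l,$$
each completed with fresh nonprincipal coordinates. If the two ends lie in different cells, so do two consecutive points. Thus $\operatorname{sep}(\sigma')\le l\operatorname{sep}(\sigma'/l)\le l\operatorname{sep}(\sigma)$.

(b) By (a), it suffices to find $\sigma'\le C\sigma_*(\delta)$ with $\chi(\cos\sigma')\le0.82$. Put $L=\log(1/\delta)$.

Suppose $d\ge L/4$. By (A.3) and Jensen's inequality, $\chi(1/2)\le\mathbb E\sum_A\mu(A)^{4/3}\le\delta^{1/3}$. Take $\cos\sigma'=2^{-1/L}$. Then (A.8) gives $\chi(\cos\sigma')\le e^{-1/3}$. Also $\sigma'\le C/\sqrt L$, while $\sigma_*(\delta)\ge e^{-4}/\sqrt L$.

Suppose $d<L/4$. Put $\nu=e^3\delta^{1/d}<1/e$ and $\varrho=\sqrt{1-\nu^2}$. At correlation $\varrho$, the density of the pair relative to independence is at most $\nu^{-d}e^{\|y\|^2/2}$, where $y$ is the principal part of $Y$. Splitting at $\|y\|^2=4d$ and using the chi-square Chernoff bound gives
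$$\chi(\varrho)\le\delta\nu^{-d}e^{2d}+(4e^{-3})^{d/2}=e^{-d}+(2e^{-3/2})^d\le0.82^d.$$
Take $\cos\sigma'=\varrho^{1/d}$ and apply (A.8). Here $\sin^2\sigma'\le2\nu^2/d$, so $\sigma'\le C\sigma_*(\delta)$. ∎

### A.2 Theorems

**Proof of Theorem 4.2.** By (A.4), the two target orders are $n^2\Lambda(1/n)$ and $n\Lambda(n^{-1/2})$. We may assume that $n$ is large, since a constant index gives count one and no count exceeds $n$.

*(i) Upper bound for greedy matching.* Fix an integer $r>1/\rho$, so that
$$\frac{r-1}{r+1}>\frac{1-\rho}{1+\rho}=1-2\theta.$$
By (A.5), faces with $|F|<2/n$ satisfy $\Lambda(|F|)\le C|F|\,n\Lambda(1/n)$. For $j\ge0$, faces with $2^{j+1}\le n|F|<2^{j+2}$ satisfy
$$\Lambda(|F|)\le C(j+1)2^{j(1-2\theta)}|F|\,n\Lambda(1/n).$$
Lemmas A.1 and A.3 now give
$$N_{\rm gr}(f)\le Cn^2\Lambda(1/n)\Big\{1+\sum_{j\ge0}(j+1)\,2^{j(1-2\theta)-j(r-1)/(r+1)}\Big\}.$$
The series converges by the choice of $r$.

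*(ii) Upper bound for optimal matching.* Divide $[0,1]$ into $b=\lceil\sqrt n\rceil$ intervals $I_1,\dots,I_b$ of length $\delta=1/b$. Define
$$\|h\|_*=\{\mathbb Eh(U)h(V)\}^{1/2}.$$
By (A.1) this is a seminorm, and it is monotone on nonnegative functions. By (A.3), $\|\mathbb 1_A\|_*^2\le\Lambda(|A|)$. We claim that
$$\|u^{-1/2}\mathbb 1_{I_j}\|_*\le C(j\delta)^{-1/2}\Lambda(\delta)^{1/2}.$$
This is immediate for $j\ge2$. For $j=1$, split $I_1$ dyadically and use (A.5). The resulting series $\sum_i2^{i/2-i(1-\theta)}$ converges because $\theta<1/2$.

The symmetric bound holds for $(1-u)^{-1/2}$. The function $w(u)=\{nu(1-u)\}^{-1/2}$ is at most $n^{-1/2}\{u^{-1/2}+(1-u)^{-1/2}\}$. Summing over $j$ gives
$$\sum_j\|w\mathbb 1_{I_j}\|_*\le Cn^{-1/2}b\,\Lambda(\delta)^{1/2}\le C\Lambda(\delta)^{1/2}.$$
By Lemma A.4(b) and Cauchy–Schwarz,
$$\mathbb EK(U,V)\le C\sum_{j,l}e^{-c(j-l)^2}\|w\mathbb 1_{I_j}\|_*\|\mathbb 1_{I_l}\|_*\le C\Lambda(\delta).$$
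The bound follows from (A.7).

*(iii) Lower bound for greedy matching.* Apply Lemma A.5 with $\delta=1/(4n)$, and fix sets that attain its bound. Let $f=j$ on $A_j$ and $f=0$ elsewhere.

Given that a true pair lies in $A_j$, with probability at least $1/2$ no other unit lies there. The two members are then mutual nearest neighbors, so greedy matching selects them. Hence
$$N_{\rm gr}(f)\ge\frac n2\sum_j\mathbb P(X,Y\in A_j),$$
which gives the lower bound in (4.1).

*(iv) Lower bound for optimal matching.* Fix sets from Lemma A.5 with $\delta=n^{-1/2}$, and let $f=j$ on $A_j$. Split the rest of the space into two sets of equal Gaussian measure, and give them the values $0$ and $m+1$. After tie-breaking, a pair in a common $A_j$ has quantiles $u,v\in[3/8,5/8]$ with $|u-v|\le n^{-1/2}$. By (A.7), it suffices to show that $K(u,v)\ge cn^{-1/2}$ for such $u,v$.

Put $a=\mathbb P(\zeta\ne0)$. Lemma A.4(b) gives $a\ge\operatorname{Var}\zeta\ge c$. By (A.2),
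$$1-a\ge\mathbb P(U\le3/8,V\le3/8)\ge9/64.$$
So, for large $n$, the number $R$ of nonzero summands is even with probability at least $1/4$.

Each nonzero summand is positive with probability $(1+\eta)/2$, where $\eta=(u-v)/a=O(n^{-1/2})$. Given an even $R<n$, the sum vanishes with probability
$$\binom R{R/2}2^{-R}(1-\eta^2)^{R/2}\ge cn^{-1/2}.$$
This completes the proof. ∎

**Proof of Corollary 4.3.** Put $d'=\lceil\log^2n\rceil\le d$. Let $\Sigma_\pm$ be the covariances of the independent vectors $(X\pm Y)/\sqrt2$ in the observed coordinates. Let $\hat\Sigma_\pm$ be their empirical second-moment matrices.

Take as the rows of $W$ the top $d'$ generalized eigenvectors of $\hat\Sigma_+$ relative to $\hat\Sigma_-$, normalized so that $W(\hat\Sigma_++\hat\Sigma_-)W^T=2I$.

Gaussian covariance concentration (Wainwright, 2019, Theorem 6.1) gives, with probability at least $1/2$,
$$(1-\epsilon)\Sigma_\pm\preceq\hat\Sigma_\pm\preceq(1+\epsilon)\Sigma_\pm,\qquad\epsilon=O(\sqrt{p/\ell}).$$
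Work on this event. By the min–max principle, the top $d'$ generalized eigenvalues are $(1+O(\epsilon))(1+\rho)/(1-\rho)$. Therefore $W\Sigma_\pm W^T=(1\pm\rho)(I+O(\epsilon))$ in operator norm.

Compare the law of $(WX,WY)$ with that of a standard $\rho$-correlated pair in $\mathbb R^{d'}$. On the ball $\|x\|^2+\|y\|^2\le24d'$, their log-densities differ by at most $C\epsilon d'$. This is at most $\log2$ if the constant in the condition on $\ell$ is large. Outside the ball, each law has mass at most $e^{-d'}$. So the probabilities of any event under the two laws agree up to a factor two and an additive $e^{-d'}$.

Draw the sets of Lemma A.5 in $\mathbb R^{d'}$ with $\delta=1/(16n)$. Let $\hat f(x)=j$ if $Wx\in A_j$, and $\hat f(x)=0$ otherwise. For large $n$, each stratum $A_j$ has probability at most $1/(4n)$. Averaged over the sets, a true pair shares such a stratum with probability at least $cn\Lambda(1/n)-e^{-d'}$. The last term is negligible, and the argument of step (iii) finishes the proof. ∎

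**Proof of Theorem 4.4.** All constants are now absolute. Write $\sigma_*=\sigma_*(1/n)$, so that the condition in (a) is $\sigma/\sigma_*\to0$.

*(i) Sufficiency in (b) and (c).* Take $f(x)=x_1$. Let $m_i$ and $\Delta_i$ be the midpoint and the absolute difference of the index values of pair $i$. They are independent, $m_i$ has a bounded density, and $\mathbb E\Delta_i\le\sigma$.

With probability at least $1-Cn\sigma$, we have $|m_i-m_n|>2(\Delta_i+\Delta_n)$ for all $i<n$. The members of pair $n$ are then mutual nearest neighbors and have equal ranks. So both rules recover them.

*(ii) Necessity in (b).* Let $u\in[1/4,3/4]$. Apply Lemma A.7(a) to the partition by $\mathbb 1\{U\le u\}$, with $\sigma'=\pi/2$. This gives
$$\mathbb P\big(\mathbb 1\{U\le u\}\ne\mathbb 1\{V\le u\}\big)\ge\sigma/9.$$
For any $v$, the left side is at most $\mathbb P(\zeta\ne0)+|u-v|\le2\,\mathbb P(\zeta\ne0)$. Each of the values $\pm1$ has probability at most $3/4$. Thus no atom of $\zeta$ exceeds $1-\sigma/18$, and $q\ge\sigma/18$ in Lemma A.4(a). By (A.7),
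$$N_{\rm opt}(f)/n\le\tfrac12+\tfrac12J\big((n-1)\sigma/72\big).$$
The right side tends to one only if $n\sigma\to0$.

*(iii) Necessity in (c), and in (a) when $d=1$.* In both cases the rule sees only bivariate normal pairs with some correlation $\varrho\in[0,\rho]$, together with independent noise.

Put $\omega=\min(\sigma,1/n)$, and place $\lfloor1/\omega\rfloor$ disjoint intervals of length $\omega$ in $[0,1]$. The expected number containing exactly two standardized control values is at least $cn^2\omega$.

For two such controls, reveal all the other true pairs. What remains is a test between two equally likely Gaussian laws with the same covariance. Their Mahalanobis distance is at most $\sqrt2\,\omega/\sin\sigma\le\pi/\sqrt2$. So any rule mismatches at least one of the two controls with probability at least $c$. The expected error fraction is therefore at least $c\min(1,n\sigma)$.

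*(iv) Necessity in (a) when $d\ge2$.* Fix an integer $k$. For large $n$ we have $\sigma_*(2k/n)\le C\sqrt k\,\sigma_*$. Lemmas A.6 and A.7(b) then give, for every $f$,
$$1-\frac{N_{\rm gr}(f)}n+\frac1k\ge\frac c{\sqrt k}\min(1,\sigma/\sigma_*).$$
If the best accuracy tends to one, then $\limsup\min(1,\sigma/\sigma_*)\le C/\sqrt k$. Now let $k\to\infty$. A sequence in which both $d=1$ and $d\ge2$ occur is handled by splitting it into two subsequences.

*(v) Sufficiency in (a).* Use the first $d'=\min(d,\lceil\log n\rceil)$ covariates. For $k\ge1$, put $a=(kn)^{-1/d'}/\sqrt2$, and let $\varphi_x$ be the density of $N(x,a^2I_{d'})$.

Take a unit-rate Poisson process of points $(z,h,t)$ in $\mathbb R^{d'}\times\mathbb R_+\times\mathbb R_+$. Assign $x$ to the point with least $t$ among those with $h\le\varphi_x(z)$. Then $x$ and $y$ share a cell with probability
$$\frac{\int\min(\varphi_x,\varphi_y)}{\int\max(\varphi_x,\varphi_y)}=\frac{1-T}{1+T},\qquad T=1-2\bar\Phi\Big(\frac{\|x-y\|}{2a}\Big).$$
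This probability is at least $1-\|x-y\|/a$ and at most $e^{-\|x-y\|^2/(8a^2)}$.

A true pair is therefore separated with probability at most $\sigma\sqrt{d'}/a\le Ck\sigma/\sigma_*$. Two independent units share a cell with probability at most
$$\{1+1/(2a^2)\}^{-d'/2}\le1/(kn).$$

Let $f$ label the cells by distinct integers. Greedy matching recovers any true pair that is alone in its cell. So some realization of the partition satisfies
$$1-N_{\rm gr}(f)/n\le Ck\sigma/\sigma_*+2/k.$$
Taking $k=(\sigma/\sigma_*)^{-1/2}$ makes the right side tend to zero. ∎
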